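# Mixed Regression with Many Components under Arbitrary Noise: Minimax Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixed linear regression with $k$ components of comparable size, $n$ Gaussian covariates in $\mathbb R^p$, and adversarial noise of Euclidean norm at most $\epsilon$. For $k=2$, Chen, Yi and Caramanis showed that the minimax error is $\epsilon/\sqrt n$ once $n\gtrsim p$, the same as when the labels are observed. We prove that this behavior does not extend to many components. For $k\le p$ and $n\gtrsim kp$, we determine the minimax error up to a numerical constant. It has three phases, falling from $k^{3/2}\epsilon/\sqrt n$ to $k(\log k)^{1/4}\epsilon/\sqrt n$ as $n$ grows from $kp$ to about $k^2p$. With observed labels the error is $\sqrt k\,\epsilon/\sqrt n$ throughout. Least squares never improves on the first phase.

## 1 Introduction

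In mixed linear regression with $k$ components, we observe pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ with
$$y_i=\langle x_i,\beta_{z_i}\rangle+e_i,\qquad i=1,\dots,n,$$
where the labels $z_i\in[k]$ are hidden. We want to estimate all of $\beta_1,\dots,\beta_k$. The noise $\mathbf e=(e_1,\dots,e_n)$ is chosen by an adversary who sees everything else and must obey $\|\mathbf e\|_2\le\epsilon$.

Chen, Yi and Caramanis [CYC14] solved this problem for two components. Their convex program recovers both regressors to accuracy $O(\epsilon/\sqrt n)$ when their relative separation is bounded below, and no estimator does better. So hiding the labels costs only a constant factor, and the optimal accuracy is reached at the sample size needed for noiseless recovery. They leave open the extension to more components. We show that both conclusions fail by polynomial factors in $k$, and we find the exact order of the loss.

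**Contributions.** We measure the error of the worst-estimated regressor.

- For $k\le p$ and $n\gtrsim kp$, we prove that every estimator has worst-case error at least a constant multiple of
$$\frac{\epsilon}{\sqrt n}\times\begin{cases}k^{3/2}, & kp\lesssim n\lesssim kp\log k,\\[1mm] k^2\sqrt{\dfrac pn\log\dfrac{k^2p}{n}}, & kp\log k\lesssim n\lesssim n_*,\\[2mm] k(\log k)^{1/4}, & n\gtrsim n_*,\end{cases}$$
where $k$ is large and $n_*=k^2p\log\log k/\sqrt{\log k}$.

- We give estimators that attain all three bounds, including the logarithmic factors. They need no separation between the regressors and no bound on their norms. They are not computationally efficient.

- We show that an estimator which is exact on noiseless data for all balanced labelings has error $\gtrsim k^{3/2}\epsilon/\sqrt n$, however large $n$ is. This applies to least squares.

## 2 Related Work and Contributions

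Most work on many components concerns computation, with no noise or with independent noise [YCS16, LL18, CLS20, DK20]. Recently, Cao, Qi and Wang [CQW26] obtained polynomial-time density estimation under Gaussian noise and exact recovery without noise. Shen and Sanghavi [SS19] allow a fraction of the responses to be corrupted. To our knowledge, the dependence on $k$ of the minimax rate in the arbitrary noise model of [CYC14] was not known.

In list-decodable regression, a $1/k$ fraction of the data follows a linear model with noise level $\sigma$ and the rest is arbitrary. Diakonikolas et al. [DKP+21] place the optimal error between $\sigma k/\sqrt{\log k}$ and $\sigma k\sqrt{\log k}$, the upper bound using $O(k^3p)$ samples. With $\sigma=\epsilon\sqrt{k/n}$, this is the scale of our first phase, which we reach with $O(kp)$ samples. Their lower bound uses arbitrary outliers and does not apply to our model.

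With unlimited samples, our problem is tied to comparing the Wasserstein and sliced Wasserstein distances between $k$-atomic measures [DWYZ23, DWT+25, NS26]. Dym et al. [DWT+25] bound the distortion between $\sqrt k$ and $k^2$. Their lower bound, and the example of an atom at the center of a ring in [Zig26, Section 4.2], show that an atom can be cheap to move after projection. This known effect explains the factor $k$ in our last phase. It does not give the factor $(\log k)^{1/4}$, the dependence on $n/p$, or the upper bounds.

Several of our tools are borrowed. Fourier transforms of residuals are used for mixed regression in [CLS20]. The sum of inverse distances in our Lemma 3 is the quantity that governs the comparison theorem of Niles-Weed and Shkrob [NS26]. Proving estimation lower bounds through a second moment is standard in planted problems; see for instance [BMV+18]. Lemma 5 adapts the classical Jackson kernel.

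## 3 Main Results

### 3.1 Problem Set Up

Let $k\ge2$ and $\epsilon>0$, and assume throughout that $p\ge\log k$. The rows $x_i$ of the matrix $X$ are i.i.d. $\mathcal N(0,I_p)$. The regressors $\theta=(\beta_1,\dots,\beta_k)$ are arbitrary, and need not be distinct. For $z\in[k]^n$, let $I_b=\{i:z_i=b\}$ and $n_b=|I_b|$. As in [CYC14], the labels are fixed before $X$ is drawn, and the components have comparable sizes:
$$z\in\mathcal Z:=\{z:\ m\le n_b\le16m\text{ for all }b\},\qquad m:=\frac n{4k}.$$
Write $u=u(\theta,z)$ for the vector with entries $u_i=\langle x_i,\beta_{z_i}\rangle$, so that $y=u+\mathbf e$.

The loss is the Hausdorff distance
$$\rho(\theta,\theta')=\max\Big\{\max_b\min_c\|\beta_b-\beta'_c\|,\ \max_c\min_b\|\beta_b-\beta'_c\|\Big\}.$$
For $k=2$ it is within a factor of two of the loss in [CYC14]. For $k\ge3$, a loss that matches regressors one to one cannot be controlled, since $(\beta,\beta,\beta')$ and $(\beta,\beta',\beta')$ can generate identical data.

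An estimator $\hat\theta$ knows $k$ and $\epsilon$. Its error is the following function of $X$:
$$\mathcal E(\hat\theta;\theta,z)=\sup_{\|\mathbf e\|\le\epsilon}\rho\big(\hat\theta(X,u(\theta,z)+\mathbf e),\theta\big).$$
All rates are expressed through
$$a:=\frac{k^2p}{n},\qquad \Psi:=\sqrt{\log k}+\min\{k,\ a\log(e+a)\}\le 2k .$$

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The letters $c$ and $C$ denote positive numerical constants that may change from line to line. Subscripted constants are fixed. No constant depends on $k$, $p$, $n$ or $\epsilon$.

### 3.2 Upper Bounds

Our first estimator scores each candidate regressor by its residuals. Let
$$f(t)=\cos(2t)\Big(\frac{\sin(t/2)}{t/2}\Big)^2,\qquad w(t)=\frac1{1+t^2}.$$
For a large numerical constant $A$, set
$$s=\frac1{A\Psi},\qquad \lambda=\min\Big\{1,\frac{\sqrt A\,\Psi}k\Big\},\qquad h=\frac{A\epsilon}{\sqrt{\lambda m}},\qquad r=\frac hs. \tag{1}$$

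> **Algorithm 1.** Compute $\Phi(\beta)=\sum_i(f+\lambda w)\big((y_i-\langle x_i,\beta\rangle)/h\big)$ and $\hat{\mathcal B}=\{\beta:\Phi(\beta)\ge m/2\}$. Output any $k$-tuple within Hausdorff distance $r$ of $\hat{\mathcal B}$.

**Theorem 1 (Upper bound, many samples).** *There are numerical constants $c_1,c_2$ such that the following holds. If $n\ge c_1kp\log k$, then for every $\theta$ and every $z\in\mathcal Z$, Algorithm 1 satisfies*
$$\mathcal E(\hat\theta;\theta,z)\le c_2\,k\sqrt\Psi\,\frac\epsilon{\sqrt n}$$
*with probability at least $1-e^{-2p}$.*

With fewer samples, we test a whole explanation of the data instead of one regressor at a time. Let $C_*\ge1$ be the numerical constant of Lemma 3, and let $\kappa=10^{-5}/C_*$. Call a pair $(\theta,z)$ with $z\in\mathcal Z$ *regular* if it has the following four properties.

- **(R1)** For every $b$, the rows of $X$ indexed by $I_b$ form a matrix of norm at most $2\sqrt{n_b}$.
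- **(R2)** All but at most $m/10$ indices $i$ satisfy $|\langle x_i,\beta_{z_i}-\beta_c\rangle|\le4\sqrt{\log k}\,\|\beta_{z_i}-\beta_c\|$ for all $c$.
- **(R3)** For every $b$ and all integers $j_1,\dots,j_k\ge0$ with sum at most $2k$, at most $n_b/10$ indices $i\in I_b$ satisfy $|\langle x_i,\beta_b-\beta_c\rangle|<\frac{j_c}{200k}\|\beta_b-\beta_c\|$ for some $c$.
- **(R4)** Let $S\subseteq[k]$, $\beta\in\mathbb R^p$ and $h\in[k^{-2},1]$ be arbitrary. Suppose at least $m/10$ indices with $z_i\in S$ satisfy $|u_i-\langle x_i,\beta\rangle|\le h$. Then for some $l\ge1$, at least $l$ of the vectors $(\beta_b)_{b\in S}$ lie within $C_*l^{6/5}h$ of $\beta$.

> **Algorithm 2.** Rescale the responses so that $2\epsilon=\kappa\sqrt m/k$. Find any regular pair $(\hat\theta,\hat z)$ with $\|y-u(\hat\theta,\hat z)\|\le\epsilon$. Output $\hat\theta$ in the original units.

Both algorithms output zero if no valid choice exists.

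**Theorem 2 (Upper bound, few samples).** *There are numerical constants $c_3,c_4$ such that the following holds. If $c_3k(p+k)\le n\le c_1kp\log k$, then for every $\theta$ and every $z\in\mathcal Z$, Algorithm 2 satisfies*
$$\mathcal E(\hat\theta;\theta,z)\le c_4\,k^{3/2}\frac\epsilon{\sqrt n}$$
*with probability at least $1-e^{-2p}$.*

In the range of Theorem 2 we have $a\ge k/(c_1\log k)$, so $\Psi\asymp k$. The two bounds therefore have the same form.

**Discussion of Assumptions.**

(1) When $k\le p$, the theorems cover all $n\gtrsim kp$. This many samples are needed even with observed labels and no noise.

(2) When $\log k\le p<k$, they cover $n\gtrsim k\min\{k,\ p\log k\}$. We prove no upper bound for smaller $n$.

(3) Our covariates are Gaussian, whereas the arbitrary noise result of [CYC14] allows sub-Gaussian entries. Our lower bounds therefore constrain any extension of that result, while our upper bounds do use Gaussianity.

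### 3.3 Minimax Lower Bounds

**Theorem 3 (Lower bound).** *There are numerical constants $c_0,c_5>0$ such that the following holds. If $n\ge c_5kp$, then for every estimator $\hat\theta$ there exist $\theta$ and $z\in\mathcal Z$ for which*
$$\mathcal E(\hat\theta;\theta,z)\ge c_0\,k\sqrt\Psi\,\frac\epsilon{\sqrt n}$$
*with probability at least $1/4$.*

Define the minimax error $\mathcal R$ as the infimum of those $t$ for which some estimator has $\mathbb P(\mathcal E>t)\le1/5$ for all $\theta$ and all $z\in\mathcal Z$. Theorems 1–3 determine it.

**Corollary 1 (Minimax rate).** *If $n\ge Ck\min\{p+k,\ p\log k\}$, then*
$$\mathcal R\asymp\frac{\epsilon}{\sqrt n}\left(k(\log k)^{1/4}+\min\left\{k^{3/2},\ k^2\sqrt{\frac pn\log\Big(e+\frac{k^2p}n\Big)}\right\}\right).$$

With observed labels, least squares on each component has error $O(\sqrt k\,\epsilon/\sqrt n)$. Relative to this, hiding the labels costs a factor $k$ in the first phase and a factor $\sqrt k(\log k)^{1/4}$ in the last.

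The phases reflect how carefully the adversary must conceal a component. With few samples, it can move each response of that component to the nearest other hyperplane. With more samples, this leaves a detectable excess of data near the deleted hyperplane, and the adversary must pay to spread the excess out. With many samples, the altered data must be distributed like a genuine mixture. In each case the hard instances have regressors whose norms are comparable to the error, so the bound does not preclude better rates for widely separated regressors.

### 3.4 Implications for Least Squares

Call an estimator *exact* if, for every $\theta$ and almost every $X$, it satisfies $\rho(\hat\theta(X,u(\theta,z)),\theta)=0$ for all $z\in\mathcal Z$.

Least squares, which minimizes $\|y-u(\theta',z')\|$ over $\theta'$ and $z'\in\mathcal Z$, is exact when $m>p$. Indeed, almost surely any $p$ noiseless samples determine a vector $\beta$, and a further sample $i$ fits $\beta$ only if $\beta=\beta_{z_i}$. So a perfect fit uses only true regressors. It uses all of them, because almost surely no $x_i$ is orthogonal to a nonzero difference $\beta_b-\beta_c$.

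**Corollary 2 (Exact estimators are suboptimal).** *If $n\ge c_5kp$, then for every exact estimator there exist $\theta$ and $z\in\mathcal Z$ such that $\mathcal E\ge c\,k^{3/2}\epsilon/\sqrt n$ with probability at least $1/4$.*

For large $n$, such estimators miss the minimax rate by at least a constant times $\sqrt k/(\log k)^{1/4}$. The lifting in [CYC14] rests on the noiseless identity $\prod_b(y_i-\langle x_i,\beta_b\rangle)=0$, which holds for all labels. A method that recovers the regressors from this identity for every balanced labeling is exact, and so cannot be minimax optimal.

### 3.5 Scalability

Algorithms 1 and 2 are exhaustive searches. They serve to show that Theorem 3 is tight. We do not know whether a polynomial-time estimator attains these rates.

## 4 Proof Outline

This section lists the standard facts we use and describes the main ideas. Full proofs are in the appendix.

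### 4.1 Notation and Preliminaries

- **(F1)** A sum $N$ of independent indicators satisfies $\mathbb P(N\ge t)\le(e\,\mathbb EN/t)^t$.
- **(F2)** A standard Gaussian $g$ satisfies $\mathbb P(|g|\le t)\le t$. An $l\times p$ standard Gaussian matrix has norm at most $\sqrt l+\sqrt p+t$ with probability at least $1-e^{-t^2/2}$.
- **(F3)** Under $\mathcal N(0,I_p/p)$, every ball of radius $t$ has probability at most $(\sqrt e\,t)^p$. This follows by multiplying the maximal density by the volume.
- **(F4)** The empirical distribution function of $M$ i.i.d. variables is uniformly within $t$ of its mean, except with probability $2e^{-2Mt^2}$ [Mas90].
- **(F5)** Let $\xi_1,\dots,\xi_n$ be independent, and let $g$ range over a countable class of functions bounded by $B$. Put $Z=\sup_g|\sum_i(g(\xi_i)-\mathbb Eg(\xi_i))|$ and $v=\sup_g\sum_i\operatorname{Var}g(\xi_i)$. Then $\mathbb P(Z\ge2\mathbb EZ+C\sqrt{vt}+CBt)\le e^{-t}$. This is Talagrand's inequality [Mas00].

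### 4.2 Upper Bounds: Proof Outline

For Theorem 1, the function $f$ has a nonnegative Fourier transform that vanishes near the origin. Hence no component lowers the expected score, and components far from $\beta$ hardly affect it. The proof has three steps: (1) bound the effect of the noise on the score; (2) show that true regressors score high; (3) show that all distant vectors score low.

For Theorem 2, the true pair is regular with high probability. It then suffices to show that two regular pairs with nearly equal responses have nearby regressors. Again there are three steps: (1) most regressors receive little noise; (2) these can be covered by small balls, each tied to one regressor from each pair; (3) the samples of an unmatched regressor would lie close to the hyperplanes of these balls more often than (R3) permits.

### 4.3 Lower Bounds: Proof Outline

Given $x$, the values $\langle x,\beta_b\rangle$ are $k$ points on a line, about $1/k$ apart. Our adversary moves a response only from one point to an adjacent one.

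In the first construction, it deletes a random component and spreads its probability over the next $J$ points. The squared noise is about $nJ/k^3$. Each sample then carries information about $1/(kJ)$ on the deleted regressor, which remains hidden as long as $n/(kJ)\lesssim p\log(k/J)$.

In the second, it hands the deleted probability to the other components in proportions that do not depend on $x$, so that no information remains. Some of these proportions are negative. We choose them so that, after projection, the net transfer falls within $1/\sqrt{\log k}$ of the deleted point.

## 5 Conclusion

We have determined the minimax error of mixed regression under arbitrary noise as a function of $k$, $p$ and $n$. With many components, hidden labels cost a polynomial factor, and the best stability needs nearly $k$ times as many samples as noiseless recovery. The main open question is whether these rates can be attained efficiently. Strongly unbalanced components and non-Gaussian covariates also remain to be treated.

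# Appendix

## A Proof of Theorem 1

We choose $A$ large, and then $c_1$ large in terms of $A$.

Since $a\le k/(c_1\log k)$, we have $a\log(e+a)\le k$, and hence $\Psi\ge\max\{\sqrt{\log k},\ a\log(e+a)\}$. The function $t\mapsto\log(eAt)/t$ decreases for $t\ge1/A$. Evaluating it at $\sqrt{\log2}$ when $a\le1$, and at $a\log(e+a)$ otherwise, gives $as\log(e/s)\le C(\log A)/A$. Also $nsp=16as\,m^2$ and $am/k=p/4$. The choices (1) therefore satisfy
$$nsp\log\frac es\le\frac{C\log A}{A}m^2,\qquad p\log\frac es\le\frac mA,\qquad \lambda ns\le\frac{4m}{\sqrt A},\qquad \lambda m\ge\frac{\sqrt A\,p}4. \tag{2}$$
Since $\lambda\ge\Psi/(2k)$, we also have $r\le3A^2k\sqrt\Psi\,\epsilon/\sqrt n$.

We need two lemmas, proved in Appendix D.

**Lemma 1.** *We have $|f|,|f'|,|w'|\le Cw$. If $g\sim\mathcal N(0,\sigma^2)$, then $0\le\mathbb Ef(g)\le e^{-\sigma^2/2}$ and $\mathbb Ew(g)\le2/\sigma$. For $0<\lambda\le1$, the function $F=f+\lambda w$ satisfies*
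$$|F(t+d)-F(t)|\le\frac\lambda2w(t)+\frac C\lambda d^2\qquad\text{for all }t,d.$$

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent, and let $\mathcal C$ be a class of sets of VC dimension at most $V$. Put $N(B)=\#\{i:\xi_i\in B\}$. Suppose $\mathbb EN(B)\le n\sigma$ for all $B\in\mathcal C$, where $\sigma\le1$. Then*
$$\mathbb E\sup_{B\in\mathcal C}|N(B)-\mathbb EN(B)|\le C\sqrt{n\sigma V\log(e/\sigma)}+CV\log(e/\sigma).$$

### A.1 Step (1): Effect of the Noise

Let $t_i(\beta)=\langle x_i,\beta_{z_i}-\beta\rangle/h$, and put $G=f+\frac12\lambda w$ and $H=f+\frac32\lambda w$. We have $C\epsilon^2/(\lambda h^2)=Cm/A^2\le m/8$. So Lemma 1 gives, for every $\beta$ and every admissible $\mathbf e$,
$$\sum_iG(t_i(\beta))-\frac m8\ \le\ \Phi(\beta)\ \le\ \sum_iH(t_i(\beta))+\frac m8. \tag{3}$$

### A.2 Step (2): True Regressors Score High

Fix $b$ and write $G_i=G(t_i(\beta_b))$. The indices in $I_b$ contribute at least $m$ to $\sum_iG_i$. For every other index, Lemma 1 gives $\mathbb EG_i\ge\frac\lambda2\mathbb Ew(t_i)$ and $\mathbb EG_i^2\le C\,\mathbb Ew(t_i)$. Taking $\tau=c\lambda$ with $c$ small,
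$$\mathbb Ee^{-\tau G_i}\le1-\tau\,\mathbb EG_i+\tau^2\,\mathbb EG_i^2\le1 .$$
Hence $\sum_{i\notin I_b}G_i\ge-m/4$, except with probability $e^{-\tau m/4}$. By (2) and $k\le e^p$, this holds for all $b$, except with probability $e^{-3p}$. By (3), every $\beta_b$ then lies in $\hat{\mathcal B}$.

### A.3 Step (3): Distant Vectors Score Low

Let $\mathcal F$ be the set of vectors at distance more than $r$ from all $\beta_b$. For $\beta\in\mathcal F$, each $t_i(\beta)$ is a centered Gaussian with standard deviation at least $1/s$. By Lemma 1 and (2),
$$\sum_i\mathbb EH(t_i(\beta))\le ne^{-1/(2s^2)}+3\lambda ns\le4mk^{1-A^2/2}+\frac{12m}{\sqrt A}\le\frac m8 .$$

Let $Z=\sup_{\beta\in\mathcal F}|\sum_i(H(t_i(\beta))-\mathbb EH(t_i(\beta)))|$. By continuity, the supremum may be taken over a countable set. Since $H$ is even and vanishes at infinity,
$$H(t)=-\int_0^\infty H'(v)\,\mathbf 1\{|t|\le v\}\,dv .$$
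The slabs $\{(x,u):|u-\langle x,\beta\rangle|\le vh\}$ are intersections of two halfspaces, so they have VC dimension at most $Cp$. For $\beta\in\mathcal F$, such a slab contains $(x_i,u_i)$ with probability at most $vs$. Apply Lemma 2 for each $v$, with $\sigma=\min\{1,(1+v)s\}$. As $\int_0^\infty w(v)\sqrt{1+v}\,dv<\infty$, we obtain
$$\mathbb EZ\le C\sqrt{nsp\log(e/s)}+Cp\log(e/s).$$

Moreover, $|H|\le C$ and $\sum_i\mathbb EH(t_i(\beta))^2\le Cns$. By (F5) with $t=3p$, and by (2), we have $Z\le m/8$ except with probability $e^{-3p}$. Then (3) gives $\Phi\le3m/8$ on $\mathcal F$.

On the events of Steps (2) and (3), the true $\theta$ is within Hausdorff distance $r$ of $\hat{\mathcal B}$, for every admissible $\mathbf e$. So a valid output exists, and every valid output has error at most $2r$. The failure probability is at most $2e^{-3p}\le e^{-2p}$. ∎

## B Proof of Theorem 2

The hypothesis implies $\log k\ge c_3/c_1$. By taking $c_3$ large, we may assume that $k$ exceeds any given numerical constant.

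**Lemma 3.** *There is a numerical constant $C_*\ge 1$ such that, for all sufficiently large $c_3$, the true pair is regular with probability at least $1-e^{-2p}$.*

On this event, Algorithm 2 finds a regular pair $(\theta',z')$, and $\Delta=u(\theta,z)-u(\theta',z')$ satisfies $\|\Delta\|\le\kappa\sqrt m/k$. We show deterministically that $\rho(\theta,\theta')\le1$. In the original units, this bound is $4k^{3/2}\epsilon/(\kappa\sqrt n)$.

Suppose instead that $\rho(\theta,\theta')>1$. The two pairs play symmetric roles, so we may assume that $\beta_1$ is at distance more than $1$ from every $\beta'_c$.

### B.1 Step (1): Quiet Regressors

Call the $2k$ regressors of the two pairs *nodes*, counted with multiplicity. Two nodes are *opposite* if they come from different pairs. For a node $v$ with index set $I(v)$, put
$$h_v=\max\{2\|\Delta_{I(v)}\|/\sqrt m,\ k^{-2}\}.$$
Then
$$\sum_vh_v^2\le 8\kappa^2k^{-2}+2k^{-3}\le9\kappa^2k^{-2}. \tag{4}$$

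At least $3m/4$ indices in $I(v)$ have $|\Delta_i|\le h_v$. Apply (R4) for the other pair, with $S=[k]$. It gives an integer $l_v\in[k]$ such that at least $l_v$ nodes opposite to $v$ lie within $C_*l_v^{6/5}h_v$ of $v$.

Call $v$ *quiet* if $h_v\le3\kappa k^{-7/5}$. By (4), at most $k^{4/5}$ nodes are not quiet. With $\eta=k^{-6/5}$, every quiet node satisfies
$$C_*l_v^{6/5}h_v\le l_v\eta/2 . \tag{5}$$

### B.2 Step (2): Covering the Quiet Nodes

For a quiet node $v$, let $j_v\ge1$ be the largest integer $j$ such that the closed ball of radius $j\eta$ around $v$ contains at least $j$ nodes. Go through these balls in order of decreasing radius, keeping each one that is disjoint from those already kept. Write $j_Q\eta$ for the radius of a kept ball $Q$. Then $\sum_Qj_Q\le2k$, and every quiet node is within $2j_Q\eta$ of the center of some kept ball $Q$.

In each $Q$, choose the node $v=v_Q$ with the smallest $h_v$. This node is quiet. By (4) and disjointness,
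$$\sum_Qj_Qh_{v_Q}^2\le9\kappa^2k^{-2}.$$

We claim that $l_v<2j_Q$. Otherwise, by (5), the ball of radius $j_Q\eta+l_v\eta/2\le l_v\eta$ around the center of $Q$ would contain at least $l_v>j_Q$ nodes. This contradicts the maximality of $j_Q$.

So $v$ has an opposite node within distance $\min\{j_Q\eta,\ 3C_*j_Q^{6/5}h_v\}$. Of these two nodes, let $\alpha_Q$ be the one from $\theta$ and $\alpha'_Q$ the one from $\theta'$. Both lie within $2j_Q\eta$ of the center of $Q$. Moreover,
$$\sum_Q\frac{\|\alpha_Q-\alpha'_Q\|^2}{j_Q^2}\le\frac{81C_*^2\kappa^2}{k^2},\qquad \|\beta_1-\alpha_Q\|\ge1-2k\eta\ge\frac12 . \tag{6}$$

### B.3 Step (3): Producing the Contradiction

Discard the following indices from $I_1$.

1. Those with $|\Delta_i|>4\kappa/k$. There are at most $m/16$.
2. Among the rest, those for which $\beta'_{z'_i}$ is not quiet. There are fewer than $m/10$. Otherwise, apply (R4) for $(\theta',z')$ with $\beta=\beta_1$, $h=4\kappa/k$ and $S$ the set of non-quiet labels. It would put some $\beta'_c$ within $4C_*\kappa k^{24/25-1}<1$ of $\beta_1$.
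3. The exceptions to (R2) for $(\theta',z')$. There are at most $m/10$.
4. Those with $\sum_Q\langle x_i,\alpha_Q-\alpha'_Q\rangle^2/j_Q^2>(60C_*\kappa/k)^2$. By (R1) and (6), there are at most $n_1/10$.

More than half of $I_1$ remains. For each remaining $i$, there is a kept ball $Q$ with $\|\beta'_{z'_i}-\alpha'_Q\|\le4j_Q\eta$. For large $k$,
$$\begin{aligned}|\langle x_i,\beta_1-\alpha_Q\rangle|&\le|\Delta_i|+|\langle x_i,\beta'_{z'_i}-\alpha'_Q\rangle|+|\langle x_i,\alpha'_Q-\alpha_Q\rangle|\\ &\le\frac{j_Q}k\Big(4\kappa+16k^{-1/5}\sqrt{\log k}+60C_*\kappa\Big)<\frac{j_Q}{400k}\le\frac{j_Q}{200k}\|\beta_1-\alpha_Q\| .\end{aligned}$$
Let $j_c$ be the sum of $j_Q$ over the balls for which $\alpha_Q$ is the node $\beta_c$. These integers sum to at most $2k$, so the last display contradicts (R3) for $(\theta,z)$. ∎

## C Proofs of Theorem 3 and Corollary 2

Set $\delta=1/200$. We use three reductions.

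- By rescaling, it suffices to force error $\delta$ with some noise budget $\epsilon_0$. This forces error $\delta\epsilon/\epsilon_0$ with budget $\epsilon$.
- We may draw $(\theta,z)$ at random, independently of $X$, and use randomized noise. Suppose that with probability at least $1/4$ we have $z\in\mathcal Z$, $\|\mathbf e\|\le\epsilon_0$ and $\rho(\hat\theta,\theta)>\delta$. Averaging then gives a fixed pair with the same property.
- I.i.d. labels whose probabilities all lie in $[1/(2k),2/k]$ belong to $\mathcal Z$, except with probability $2ke^{-cn/k}\le1/16$. This is the Chernoff bound, with $n/k\ge c_5\log k$.

If $k$ is at most a numerical constant, the two-point argument of [CYC14] suffices. Take $\theta=(0,\dots,0)$ and $\theta'=(v,\dots,v)$ with $\|v\|=\epsilon/(2\sqrt n)$. With probability at least $3/4$ we have $\|Xv\|\le\epsilon$, and then $y=0$ is consistent with both. So one of them has error at least $\|v\|/2$ with probability at least $3/8$.

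From now on $k$ is large. We prove one lower bound for each term of $\Psi$.

### C.1 The Term $\min\{k,\ a\log(e+a)\}$

We may assume that $a$ exceeds a large constant, since otherwise the term $\sqrt{\log k}$ dominates. Let
$$J=\Big\lceil\frac{8k}{a\log a}\Big\rceil,\qquad s=\frac Jk,\qquad N=k-1 .$$
Then $s$ is smaller than any prescribed constant, and $1/s\ge c\min\{k,\ a\log(e+a)\}$. Since $t\log(1/t)$ increases on $(0,1/e)$, we have $s\log(1/s)\ge4/a$. Equivalently,
$$\frac n{kJ}\le\frac p4\log\frac1s . \tag{7}$$

**The regressors.** Draw background vectors $\beta_1,\dots,\beta_N\sim\mathcal N(0,4I_p/p)$ and a hidden vector $\beta_k=\beta\sim\mathcal N(0,I_p/p)$, all independent. Given $x$, put $T_b=\langle x,\beta_b\rangle$.

Start at $T_k$ and move toward the side that contains at least $N/2$ background values, going right in case of a tie. Let $b_0=k$, and let $b_1,\dots,b_J$ be the first $J$ indices met. Define
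$$\mathcal C_\beta(x)=\{b_1,\dots,b_J\},\qquad V_\beta(x)=\sum_{l=1}^J(T_{b_l}-T_{b_{l-1}})^2 .$$

**Lemma 4.** *For $1\le J\le N/4$, the expectation of $V_\beta(x)$ over $x$ and all the regressors is at most $CJ/k^2$.*

Given the background, let $\mathcal G$ be the set of $\beta$ such that
$$\mathbb E_xV_\beta(x)\le C_1J/k^2\qquad\text{and}\qquad\min_{b\le N}\|\beta-\beta_b\|>2\delta .$$
For a suitable $C_1$, the first condition fails with probability at most $1/4$. By (F3), the second fails with probability at most $k(2\sqrt e\,\delta)^p\le1/4$. Fix distinct background vectors for which $\mathcal G$ has probability at least $1/2$. Let the prior $\pi$ be $\mathcal N(0,I_p/p)$ conditioned on $\mathcal G$. It gives mass at most $2(\sqrt e\,t)^p$ to every ball of radius $t$.

**The noise.** Draw $\beta\sim\pi$ and i.i.d. uniform labels $z_i\in[k]$. Consider the chain $b_0,\dots,b_J$ of $x_i$. If $z_i=b_l$ with $0\le l<J$, the adversary sets $z'_i=b_{l+1}$ with probability $1-l/J$. In all other cases $z'_i=z_i$. The response is $y_i=\langle x_i,\beta_{z'_i}\rangle$.

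We have $\mathbb E\|\mathbf e\|^2\le C_1nJ/k^3$. So with probability at least $7/8$,
$$\|\mathbf e\|^2\le\epsilon_0^2:=8C_1ns/k^2 .$$
The label $k$ is always changed. For $1\le l\le J$, the label $b_l$ keeps mass $l/(Jk)$ and receives mass $(1-(l-1)/J)/k$. Hence
$$\mathbb P(z'_i=b\mid x_i,\beta)=\frac1k\Big(1+\frac{\mathbf 1\{b\in\mathcal C_\beta(x_i)\}}J\Big),\qquad b\le N. \tag{8}$$

**The second moment.** The data are a function of $(X,z')$. Let $\mathbb Q$ be the law under which the $z'_i$ are uniform on $[N]$ and independent of $X$. Let $\Lambda_\beta$ be the likelihood ratio of $(X,z')$ given $\beta$, relative to $\mathbb Q$. Let $q(\beta,\beta')$ be the probability that $\mathcal C_\beta(x)$ and $\mathcal C_{\beta'}(x)$ intersect. By (8), the inequality $N(N+2)\le k^2$, and (7),
$$\mathbb E_{\mathbb Q}[\Lambda_\beta\Lambda_{\beta'}]=\Big[\frac N{k^2}\Big(N+2+\frac{\mathbb E_x|\mathcal C_\beta\cap\mathcal C_{\beta'}|}{J^2}\Big)\Big]^n\le\exp\Big(\frac{nq}{kJ}\Big)\le s^{-pq/4}. \tag{9}$$

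If the chains intersect, then $|\langle x,\beta-\beta'\rangle|\le\sqrt{JV_\beta}+\sqrt{JV_{\beta'}}$ by Cauchy–Schwarz. On $\mathcal G$ we have $\mathbb E_x[JV_\beta]\le C_1s^2$. So whenever $\|\beta-\beta'\|\ge\sqrt s$, Markov's inequality and (F2) give
$$q\le\mathbb P\big(|\langle x,\beta-\beta'\rangle|\le2s^{3/4}\big)+2C_1s^{1/2}\le Cs^{1/4}.$$
For such pairs, (9) is at most $e^p$ because $s$ is small. For all pairs, it is at most $s^{-p/4}$.

Given the data, let $\mathcal A$ be the set of $\beta\in\mathcal G$ for which $\rho(\hat\theta,(\beta_1,\dots,\beta_N,\beta))\le\delta$. Points of $\mathcal G$ are more than $2\delta$ from the background, so $\mathcal A$ has diameter at most $2\delta$. Therefore
$$\begin{aligned}\mathbb P(\beta\in\mathcal A)^2=\Big(\mathbb E_{\mathbb Q}\int_{\mathcal A}\Lambda_\beta\,d\pi\Big)^2&\le\iint_{\|\beta-\beta'\|\le2\delta}\mathbb E_{\mathbb Q}[\Lambda_\beta\Lambda_{\beta'}]\,d\pi\,d\pi\\&\le2(\sqrt{es})^ps^{-p/4}+2(2\sqrt e\,\delta)^pe^p\le\frac14 .\end{aligned}$$

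With probability at least $1-\frac12-\frac18-\frac1{16}>\frac14$, the error exceeds $\delta$ while the noise and the labels are admissible. After rescaling, the error is at least $ck\,s^{-1/2}\epsilon/\sqrt n$, as required.

### C.2 The Term $\sqrt{\log k}$

Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. The next lemma writes a narrow density as a signed combination of wide Gaussians.

**Lemma 5.** *For every integer $L\ge1$, there is a probability density $K=\sum_{j=0}^{2L-2}\omega_j\phi_{\sigma_j}$ with*
$$\sigma_j^2\in[\tfrac13,1],\qquad \sum_j|\omega_j|\le C\sqrt L\,9^L,\qquad \int|t|\,e^{t^2/100}K(t)\,dt\le\frac C{\sqrt L}.$$

**The regressors.** Take $L=\lfloor\frac1{10}\log k\rfloor$ and $M=\lfloor k/(4L)\rfloor$, and set $\beta_k=0$. Divide the first $(2L-1)M$ indices into groups $j=0,\dots,2L-2$ of size $M$.

- For $b$ in group $j$, draw $\beta_b\sim\mathcal N(0,\sigma_j^2I_p/p)$ and put $\gamma_b=\omega_j/M$.
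- Call the other indices $b<k$ *wide*. There are at least $k/3$ of them. For these, draw $\beta_b\sim\mathcal N(0,100I_p/p)$ and put $\gamma_b=0$.

All draws are independent. We have $\sum_b\gamma_b=1$. Since $81^L\le k^{0.44}$,
$$\sum_b\gamma_b^2\le\Gamma^2:=\frac{(\sum_j|\omega_j|)^2}M\le k^{-1/2}.$$

Consider two label distributions. Let $\mu$ be uniform on $[k]$, and let $\mu'(b)=(1+\gamma_b)/k$ for $b<k$, with $\mu'(k)=0$. Given $x$, they induce two distributions on the points $\langle x,\beta_b\rangle$. Let $U(x)$ be the mean squared displacement under their quantile coupling. We claim that
$$\mathbb EU(x)\le\frac C{k^2\sqrt{\log k}}, \tag{10}$$
where the expectation is over $x$ and the regressors.

**Proof of (10).** Put $\tau_b=\sqrt p\,\langle x,\beta_b\rangle/\|x\|$. For $b<k$, these are independent centered Gaussians with variance $\sigma_j^2$ or $100$, and they are independent of $x$. As $\mathbb E\|x\|^2=p$, we may compute the cost using the $\tau_b$.

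The difference of the two distribution functions, multiplied by $k$, is
$$D(t)=\mathbf 1\{t\ge0\}-\sum_{b<k}\gamma_b\mathbf 1\{\tau_b\le t\}.$$
Its mean satisfies $|\mathbb ED(t)|=\int_{|t|}^\infty K\le\frac12$, and its variance is at most $\Gamma^2e^{-t^2/2}$. Hence, by Lemma 5,
$$\int\mathbb E|D(t)|\,e^{t^2/100}\,dt\le\frac C{\sqrt L}+C\Gamma\le\frac C{\sqrt L}. \tag{11}$$

Let $g(t)\in[0,\infty]$ be the distance between the nearest wide values to the left and to the right of $t$. It is independent of $D$. The wide density is at least $ce^{-t^2/100}$ on $[t-1,t+1]$. So for $0<v\le1$,
$$\mathbb P(g(t)>v)\le2\exp\big(-ckv\,e^{-t^2/100}\big),\qquad\text{and hence}\qquad \mathbb E\min\{g(t),1\}\le\frac Ck e^{t^2/100}. \tag{12}$$

Let $t_0=5\sqrt{\log k}$, and let $E$ be the event that the following three conditions hold:

- (a) $|D|\le1$ everywhere;
- (b) all grouped values lie in $[-t_0,t_0]$;
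- (c) $g\le1$ on $[-t_0,t_0]$.

Applying (F4) to each group shows that (a) fails with probability at most $4Le^{-1/(2\Gamma^2)}$. Condition (b) fails with probability at most $2k^{-11}$. If (c) fails, then $g>1$ at some integer of absolute value at most $t_0+1$. By (12), this has probability at most $Ct_0\exp(-ck^{2/3})$. Thus $\mathbb P(E^c)\le k^{-10}$.

Under $\mu$, each point has mass exactly $1/k$. So on (a), the quantile coupling moves mass only between adjacent points, and the mass crossing $t$ is $|D(t)|/k$. On (b), $D$ vanishes outside $[-t_0,t_0]$. The cost on $E$ is therefore at most
$$\frac1k\int|D(t)|\min\{g(t),1\}\,dt .$$
By independence, (11) and (12), this has expectation at most $C/(k^2\sqrt L)$. Off $E$, the cost is at most $4\max_b\tau_b^2$, which contributes at most $C\sqrt k\,k^{-5}$ by Cauchy–Schwarz. This proves (10).

**The two hypotheses.** By (F3), $\min_{b<k}\|\beta_b\|>2\delta$ except with probability $k(2\sqrt{3e}\,\delta)^p\le1/4$. So we can fix regressors $\theta$ that have this property and satisfy (10), with a larger constant and with expectation over $x$ alone. Let $\theta'$ be $\theta$ with $\beta_k$ replaced by a copy of the wide vector $\beta_{k-1}$. Then $\rho(\theta,\theta')>2\delta$.

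For each $i$, draw $(z_i,z'_i)$ from the quantile coupling given $x_i$. If $z'_i=k-1$, change it to $k$ with probability $1/2$. Each of $z$ and $z'$, taken alone, is i.i.d. and independent of $X$, with label probabilities in $[1/(2k),2/k]$.

With probability at least $3/4$, both label vectors lie in $\mathcal Z$ and
$$\|u(\theta,z)-u(\theta',z')\|^2\le\epsilon_0^2:=\frac{Cn}{k^2\sqrt{\log k}} .$$
On this event, $y=u(\theta',z')$ is consistent with both hypotheses, so the error exceeds $\delta$ under at least one. Hence one hypothesis has error above $\delta$ with probability at least $3/8$. After rescaling, the error is at least $ck(\log k)^{1/4}\epsilon/\sqrt n$. Together with Section C.1, this proves Theorem 3. ∎

### C.3 Proof of Corollary 2

For bounded $k$, the claim follows from Theorem 3. For large $k$, use the regressors and the noise of Section C.1 with $J=1$. Condition (7) is not needed here.

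Change each label $z'_i=N$ to $k$ with probability $1/2$. By (8), the resulting labels are i.i.d. with probabilities in $[1/(2k),2/k]$, although they depend on $X$. So with probability at least $3/4$, we have $z,z'\in\mathcal Z$ and $\|\mathbf e\|^2\le8C_1n/k^3$.

The responses equal $u(\theta',z')$ for $\theta'=(\beta_1,\dots,\beta_N,\beta_N)$. An exact estimator therefore returns the background, which is more than $2\delta$ from $\beta$. Rescaling gives the claim. ∎

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma 1

The pointwise bounds follow by differentiating $w$ and $f(t)=2\cos(2t)(1-\cos t)/t^2$.

We have $f(t)=\mathbb E\cos(\xi t)$, where $\xi$ has the symmetric triangular distribution on $[1,3]$. Hence $\mathbb Ef(g)=\mathbb Ee^{-\xi^2\sigma^2/2}\in[0,e^{-\sigma^2/2}]$. Bounding the density of $g$ gives $\mathbb Ew(g)\le\pi/(\sqrt{2\pi}\,\sigma)\le2/\sigma$.

If $|d|\le1$, then $w\le3w(t)$ between $t$ and $t+d$. So
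$$|F(t+d)-F(t)|\le C|d|\,w(t)\le\frac\lambda2w(t)+\frac {C^2}{2\lambda} d^2 .$$
If $|d|>1$, the claim holds because $F$ is bounded and $\lambda\le 1$. ∎

### D.2 Proof of Lemma 2

This is the standard localized VC bound. We include the argument because the $\xi_i$ are not identically distributed.

For any probability measure, the $L^2$ covering number of $\mathcal C$ at radius $t\le1$ is at most $(e/t)^{CV}$ [Hau95]. Let $Z$ be the supremum in the lemma, and let $\psi(t)=\sqrt{Vt\log(en/t)}$. Symmetrization and Dudley's entropy integral, applied conditionally on the $\xi_i$, give
$$\mathbb EZ\le C\,\mathbb E\,\psi\Big(\sup_BN(B)\Big).$$
The function $\psi$ is concave and increasing on $[0,n]$, and $\mathbb E\sup_BN(B)\le\min\{n,\ n\sigma+\mathbb EZ\}$. Thus
$$\mathbb EZ\le C\sqrt{V(n\sigma+\mathbb EZ)\log(e/\sigma)} .$$
Solving for $\mathbb EZ$ proves the lemma. ∎

### D.3 Proof of Lemma 3

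Recall that $m\ge c_3(p+k)/4$ and that $k$ is large.

**(R1)–(R3).** By (F2), property (R1) fails with probability at most $ke^{-cm}$.

Each index violates the inequality in (R2) with probability at most $2k^{-7}$. By (F1), property (R2) fails with probability at most $e^{-cm}$.

For (R3), fix $b$ and $(j_c)$. Each $i\in I_b$ satisfies the stated event with probability at most $1/100$. By (F1), more than $n_b/10$ do so with probability at most $(e/10)^{m/10}$. There are at most $k\binom{3k}k\le k8^k$ choices of $b$ and $(j_c)$.

For large $c_3$, each of these three properties thus fails with probability at most $e^{-5p}$.

**(R4).** Since $n\le c_1kp\log k\le c_1e^{3p}$, fact (F2) gives $\max_i\|x_i\|\le C_2\sqrt p$, except with probability $e^{-5p}$. Put $C_3=1+2C_2$.

Fix a nonempty $S$ and a power of two $h\in[k^{-2},1]$. Let $d_1(\beta)\le d_2(\beta)\le\cdots$ be the distances from $\beta$ to the vectors $(\beta_b)_{b\in S}$. For a large constant $D_0$, define
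$$\Omega=\{\beta:\ d_l(\beta)\ge D_0l^{6/5}h\text{ for all }l\},\qquad N(\beta)=\#\{i:\ z_i\in S,\ |u_i-\langle x_i,\beta\rangle|\le C_3h\}.$$

Let $\beta\in\Omega$ and $D=d_1(\beta)/h\ge D_0$. By (F2),
$$\mathbb EN(\beta)\le16C_3m\sum_l\min\{D^{-1},l^{-6/5}\}\le CmD^{-1/6}.$$
For large $D_0$, fact (F1) then gives $\mathbb P(N(\beta)\ge m/20)\le D^{-m/140}$.

Let $\Omega'=\{\beta\in\Omega:N(\beta)\ge m/20\}$, and let $v_h$ be the volume of a ball of radius $h$. Integrate in polar coordinates around each $\beta_b$. Since $m\ge280p$,
$$\mathbb E\operatorname{vol}(\Omega')\le k\,v_h\int_{D_0}^\infty pD^{p-1-m/140}\,dD\le k\,v_hD_0^{-m/280}.$$
There are at most $2k\cdot2^k$ choices of $(S,h)$. By Markov's inequality, $\operatorname{vol}(\Omega')<v_h/2$ for all of them, except with probability $e^{-5p}$.

On these events, (R4) holds with $C_*=4D_0$. To see this, suppose it fails at $(S,\beta,h)$, and round $h$ up to a power of two. Then $d_l(\beta)>2D_0l^{6/5}h$ for all $l$, so the ball of radius $h$ around $\beta$ lies in $\Omega$.

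Let $\beta+\xi$ be uniform in this ball. Since $\mathbb E_\xi\langle x_i,\xi\rangle^2\le C_2^2h^2$, each index has $|\langle x_i,\xi\rangle|>2C_2h$ with probability at most $1/4$. At least $m/10$ indices with $z_i\in S$ have residual at most $h$ at $\beta$. With probability at least $1/2$, half of them or more are counted by $N(\beta+\xi)$. Hence $\operatorname{vol}(\Omega')\ge v_h/2$, a contradiction.

The total failure probability is at most $5e^{-5p}\le e^{-2p}$. The constant $C_*$ does not depend on $c_3$. ∎

### D.4 Proof of Lemma 4

As in Section C.2, we may replace $T_b$ by $\tau_b=\sqrt p\,T_b/\|x\|$. These variables are independent, with $\tau_k\sim\mathcal N(0,1)$ and $\tau_b\sim\mathcal N(0,4)$ for $b\le N$.

Let $E$ be the event that fewer than $N/4$ background values exceed $2$ and fewer than $N/4$ are below $-2$. Each tail has probability less than $1/6$, so $\mathbb P(E^c)\le2e^{-cN}$.

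At least $N/4$ background values lie beyond the end of the chain. So on $E$, the chain stays in $\{t:|t|\le\max(2,|\tau_k|)\}$. The background density on this set is at least $ce^{-\tau_k^2/8}$.

Apply the $\mathcal N(0,4)$ distribution function to all the points, and join the ends of $[0,1]$ to form a circle. Given $\tau_k$, the background points are i.i.d. uniform. Each of the $N+1$ arcs, numbered from the image of $\tau_k$, has the $\mathrm{Beta}(1,N)$ law, with second moment at most $2/k^2$. The chain uses only arcs among the first $J$ on either side. Therefore
$$\mathbb E[V\mathbf 1_E]\le C\,\mathbb E\big[e^{\tau_k^2/4}\big]\,\frac{4J}{k^2}\le\frac{CJ}{k^2}.$$

Off $E$ we have $V\le4\max_b\tau_b^2$. By Cauchy–Schwarz, this contributes at most $C\sqrt k\,e^{-cN}\le C/k^2$. ∎

### D.5 Proof of Lemma 5

Let $T_l$ be the Chebyshev polynomials, and let
$$P=\frac1L\sum_{|l|<L}\Big(1-\frac{|l|}L\Big)T_{|l|}.$$
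This is a convex combination of $T_0,\dots,T_{L-1}$. The Chebyshev recurrence shows that the absolute values of the coefficients of $T_l$ sum to at most $3^l$. So for $P^2$ they sum to at most $9^L$.

Fejér's identity states that
$$P(\cos\vartheta)=\Big(\frac{\sin(L\vartheta/2)}{L\sin(\vartheta/2)}\Big)^2 .$$
Together with $|T_l'|\le l^2$ on $[-1,1]$, it gives, for $0\le v<1$,
$$\max\{0,\ 1-L^2(1-v)\}\le P(v)\le\min\Big\{1,\ \frac2{L^2(1-v)}\Big\}.$$

Put $v=e^{-t^2/(2L)}$ and $K_0(t)=e^{-t^2/2}P(v)^2$. We have $1-v\le t^2/(2L)$, so $P(v)\ge1/2$ for $|t|\le L^{-1/2}$. Thus $\int K_0\ge c/\sqrt L$. We also have $1/(1-v)\le1+2L/t^2$, so
$$K_0(t)\le Ce^{-t^2/2}\big(L^{-4}+\min\{1,(Lt^2)^{-2}\}\big).$$
This yields $\int|t|e^{t^2/100}K_0(t)\,dt\le C/L$. Hence $K=K_0/\int K_0$ satisfies the integral bound.

Finally, expanding $P^2$ writes $K_0$ as a combination of the functions $e^{-(1+j/L)t^2/2}$ for $0\le j\le2L-2$. So $\sigma_j^2=(1+j/L)^{-1}\in[\frac13,1]$ and $\sum_j|\omega_j|\le C\sqrt L\,9^L$. ∎

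## References

- [BMV+18] J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory*, 2018.
- [CLS20] S. Chen, J. Li, Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*, 2020.
- [CQW26] Y. Cao, H. Qi, H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
- [CYC14] Y. Chen, X. Yi, C. Caramanis. A convex formulation for mixed regression with two components: minimax optimal rates. *COLT*, 2014. arXiv:1312.7006.
- [DK20] I. Diakonikolas, D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.
- [DKP+21] I. Diakonikolas, D. M. Kane, A. Pensia, T. Pittas, A. Stewart. Statistical query lower bounds for list-decodable linear regression. *NeurIPS*, 2021.
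- [DWT+25] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.
- [DWYZ23] N. Doss, Y. Wu, P. Yang, H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 2023.
- [Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.
- [LL18] Y. Li, Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. *COLT*, 2018.
- [Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- [Mas00] P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*, 2000.
- [NS26] J. Niles-Weed, J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.
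- [SS19] Y. Shen, S. Sanghavi. Iterative least trimmed squares for mixed linear regression. *NeurIPS*, 2019.
- [YCS16] X. Yi, C. Caramanis, S. Sanghavi. Solving a mixture of many random linear equations by tensor decomposition and alternating minimization. arXiv:1608.05749.
- [Zig26] A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.
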